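\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\Rcal}{\mathcal{R}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Leb}{\operatorname{Leb}}
\begin{document}

\title{Critical time sampling in physics-informed neural networks for chaotic systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Critical time sampling in PINN}
\institute{}
\maketitle

\begin{abstract}
Over long times, a solver for a chaotic equation is judged by the statistics it produces. We show that, for physics-informed neural networks (PINN), the time sampling in the loss decides whether these statistics are right, even when training is perfect. We consider ReLU and higher-order spline networks with fixed knots and accuracy $\eps$, a sampling density proportional to $e^{-rt}$, and a system with maximal Lyapunov exponent $\lambda>0$. A sharp transition occurs at the horizon $T_c=2\ln(1/\eps)/(2\lambda-r)^+$. Before $T_c$, on horizons of order $\ln(1/\eps)$, global minimizers of the loss have asymptotically the same law as exact trajectories. After $T_c$, under a non-degeneracy condition, their statistics are wrong by an amount that does not vanish with $\eps$. For the Lorenz system no such condition is needed: the PINN reproduces the physical measure on every multiple of the predictability time if and only if $r\ge2\lambda$.
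\end{abstract}

\section{Introduction and literature review}

A physics-informed neural network \cite{raissi} approximates the solution of
\begin{equation}
u'(t)=F(u(t)),\qquad u(0)=u_0\in\R^d,
\end{equation}
by a network $U$, with $U(0)=u_0$, that minimizes the mean square residual. When time is sampled from a truncated exponential law of rate $r\in\R$, the loss is, up to a factor,
\begin{equation}
L(U)=\int_0^Te^{-rt}\,|U'(t)-F(U(t))|^2\,dt .
\label{eq:loss}
\end{equation}
Uniform sampling is the case $r=0$.

Experiments show that early times deserve more weight, especially for chaotic systems \cite{wight,causality,penwarden}. Turinici \cite{turinici1} related the rate $r$ to the maximal Lyapunov exponent $\lambda$. For $u'=\lambda u$, and under a hypothesis on the cost of optimization, he found the optimal rate $4\lambda/3$. He then argued by analogy that chaotic systems cannot do without exponential sampling. A worst-case error bound led in \cite{turinici2} to the rate $\lambda$. Both works estimate how a given residual propagates to the final time. They leave open whether exponential sampling is really necessary for a nonlinear chaotic system, and what rate is enough.

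Let $\eps$ be the accuracy with which the network can represent a trajectory. An error of this size grows to order one at the predictability time $T_p=\ln(1/\eps)/\lambda$. On horizons of several $T_p$, one can only ask that $U$ behave like a typical trajectory. We determine when the global minimizer of \eqref{eq:loss} does so. No model of the optimizer is involved. The answer is given by the critical horizon
\begin{equation}
T_c=\frac{2\lambda}{2\lambda-r}\,T_p\quad\text{if }r<2\lambda,\qquad T_c=\infty\quad\text{if }r\ge2\lambda .
\label{eq:Tc}
\end{equation}
For networks with fixed knots, and as $\eps\to0$, we prove the following.
\begin{itemize}
\item If $T$ is a fixed multiple of $T_p$ below $T_c$, the minimizer with random initial data has asymptotically the law of the exact solution, as a path on $[0,T]$ (theorem~\ref{thm:good}). Uniform hyperbolicity is not needed.
\item If $T$ is at least a fixed multiple of $T_p$ above $T_c$, no minimizer has both the right invariant measure and the right Lyapunov exponent (theorem~\ref{thm:bad}). The error is bounded below independently of $\eps$ and $T$. This holds under a non-degeneracy condition, for all $r\in(0,2\lambda)$ outside a discrete set.
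\item For the Lorenz system the failure occurs for every real $r<2\lambda$, and the invariant measure itself is wrong (theorem~\ref{thm:lorenz}).
\end{itemize}
The mechanism is that some trajectories are easier to represent than others. A defect of size $e^{-\lambda t}$ near time $0$ costs $e^{-2\lambda t}$ and changes the trajectory at time $t$ by order one. This can save $\eps^2e^{-rt}$. Cost and saving balance at $t=T_c$.

Related effects have been observed. PINN for the double pendulum drift to simpler motions \cite{steger}, and equilibria attract the training \cite{rohrhofer}. Small loss does not imply small error \cite{cauchy}, and a true orbit that shadows a numerical one can be statistically atypical \cite{chandra}; see \cite{park} for dynamics learned from data. We know of no earlier result that locates a threshold for the statistics of PINN minimizers.

Several ideas come from elsewhere. Steering a chaotic orbit by an exponentially small perturbation is the targeting method of \cite{shinbrot}. Minimizing an average over orbits is the subject of ergodic optimization \cite{jenkinson}, and discounting is known to limit chaos in concave optimal control \cite{montrucchio}. We compare orbits as in least squares shadowing \cite{lss}, and select times as in Pliss's lemma \cite{pliss}.

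Section~\ref{sec:theory} contains the general results, section~\ref{sec:lorenz} treats the Lorenz system, and section~\ref{sec:discussion} discusses consequences and limits.

\section{Theoretical setting and results}\label{sec:theory}

The field $F$ is smooth and bounded together with all its derivatives. Its flow is $\varphi_t$. The horizon $T$ is an integer, $\beta=e^{-r}$, and the intervals $[j,j+1]$ are called windows. The empirical measure and the empirical exponent of a network are
\[
\nu_U=\frac1T\int_0^T\delta_{U(t)}\,dt,\qquad\lambda_U=\frac1T\ln\|\Phi_U(T)\|,
\]
where $\Phi_U'=DF(U)\Phi_U$ and $\Phi_U(0)=I$. We write $\dist$ for the bounded Lipschitz distance between probability measures. Constants $c,C>0$ do not depend on $\eps$ or $T$.

\subsection{Model for the network}

Fix an integer $p\ge1$ and put $\eps=h^p$, where $h\to0$ is the resolution. A network is a continuous function with $U(0)=u_0$ and $U'(j+\cdot)\in X_h^d$ on each window. Here $X_h$ is a finite-dimensional subspace of $L^2(0,1)$. We use the norm $\|v\|^2=\int_0^1e^{-rt}|v|^2dt$, and $P^\perp$ is the orthogonal projection onto the complement of $X_h$, acting on each component.
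\begin{quote}
{\bf (H Net)}: $X_h$ contains the constants, and for some $c_p>0$,
\[
\|P^\perp v\|\le Ch\|v\|_{H^1},\quad\|P^\perp v\|\le C\eps\|v\|_{H^p},\quad\eps^{-1}\|P^\perp v\|\to c_p\|v^{(p)}\| .
\]
\end{quote}
This hypothesis is in force throughout. The basic example, with $1/h$ an integer, is the network with one hidden layer
\[
U(t)=u_0+\sum_{0\le k<T/h}\ \sum_{i=1}^p\theta_{k,i}\max(t-kh,0)^i,\qquad\theta_{k,i}\in\R^d .
\]
It is a ReLU network when $p=1$. Its space $X_h$ consists of the piecewise polynomials of degree less than $p$, and Taylor's formula on each cell gives (H Net) with $c_p=p!/((2p)!\sqrt{2p+1})$.

Minimizers of \eqref{eq:loss} exist by coercivity. The difficulty of representing the orbit through $x$ is measured by
\[
g(x)=c_p\,\partial_t^{p+1}\varphi_t(x)\big|_{t=0},\qquad q=|g|^2,\qquad Q(x)=\int_0^1e^{-rt}q(\varphi_tx)\,dt .
\]
The first lemma turns the PINN into an optimal control problem.

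\begin{lemma}\label{lem:control}
For small $h$, each $z\in\R^d$ and $w\in X_h^d$ with $\|w\|\le1$ determine a network on $[0,1]$ that starts at $z$, ends at a point $f(z,w)$ and has loss $\|w\|^2+\ell(z,w)$. Every network on $[0,1]$ with loss at most $1$ is of this form. The derivatives of $f$ of each order are bounded uniformly in $h$. Uniformly for $z\in\R^d$ and $\|w\|=O(\eps)$,
\begin{gather}
\|f(\cdot,w)-\varphi_1\|_{C^2}=O(\eps),\qquad\eps^{-2}\ell(z,w)\to Q(z),\label{eq:f}\\
\ell,\ \ell_z,\ \ell_{zz}=O(\eps^2),\qquad\ell_w,\ \ell_{zw}=O(h\eps),\qquad\ell_{ww}=O(h^2).\label{eq:l}
\end{gather}
\end{lemma}
\noindent{\bf Proof:}
Let $S(z,R)$ be the solution of $U'=F(U)+R$, $U(0)=z$. The map $(z,R)\mapsto F(S(z,R))\in H^1$ is smooth, and bounded with all its derivatives for $\|R\|\le2$. Write $R=w+e$ with $w\in X_h^d$ and $e\perp X_h^d$. Then $S(z,R)$ is a network exactly when
\[
e=-P^\perp F(S(z,w+e)).
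\]
By (H Net), the right side and all its derivatives are $O(h)$. So there is a unique solution $e(z,w)$ in the unit ball, and it is $O(h)$ with all its derivatives.

For $w=0$, the mean value formula puts the equation in the form
\[
(I+\mathcal L(z))\,e=-P^\perp F(\varphi_\cdot z),
\]
where the operator $\mathcal L(z)$ and its derivatives are $O(h)$. Hence $e(\cdot,0)$ is $O(\eps)$ with all its derivatives. The functions $F(\varphi_\cdot z)$ form a precompact set in $H^p$, so $\eps^{-2}\|e(z,0)\|^2\to Q(z)$ uniformly. For $\|w\|=O(\eps)$ we have $e(\cdot,w)=e(\cdot,0)+O(h\eps)$ in $C^2$. All claims follow with $f=S(z,w+e)(1)$ and $\ell=\|e\|^2$. \qed

\medskip
Thus, when the residuals are small and $z_j=U(j)$,
\begin{equation}
L=\sum_{j<T}\beta^j\big(\|w_j\|^2+\ell(z_j,w_j)\big),\qquad z_{j+1}=f(z_j,w_j).
\label{eq:control}
\end{equation}
Let $R_j$ be the residual of a minimizer on window $j$. Compare the minimizer with the network that agrees with it up to time $j$ and uses $w=0$ afterwards. This gives
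\begin{equation}
\|R_j\|^2\le C\eps^2\sum_{k=j}^{T-1}\beta^{k-j}.
\label{eq:apriori}
\end{equation}
In particular, for $r>0$ every minimizer has the form \eqref{eq:control} with $\|w_j\|\le C\eps$.

\subsection{Model for the dynamics}

Let $\mu$ be an ergodic invariant probability measure with compact support. We assume that its maximal exponent $\lambda$ is positive and simple. Let $E_x$ be the corresponding Oseledets line, and let $\lambda'<\lambda$ be the maximum of $0$ and the other exponents. The fastest unstable curve through $x$ is
\[
W(x)=\Big\{y:\ \limsup_{t\to\infty}t^{-1}\ln|\varphi_{-t}y-\varphi_{-t}x|<-\lambda'\Big\}.
\]
We use the following known facts; see \cite{ruelle} and \cite[Theorem 2.5, Corollary 2.6]{ks}. There is a flow-invariant set $\Omega$ of full measure, made of Oseledets regular points, on which $W(x)$ is the image of a smooth injective immersion $\xi_x:E_x\to\R^d$. It depends measurably on $x$, satisfies $\xi_x(0)=x$ and $\xi_x'(0)=\mathrm{id}$, and:
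\begin{itemize}
\item[(F1)] for $k=1,2$, the $k$-th derivative of $\varphi_{-t}\circ\xi_x$ is at most $e^{-k\lambda t+o(t)}$ as $t\to\infty$, locally uniformly on $E_x$;
\item[(F2)] $\varphi_t(\xi_x(v))=\xi_{\varphi_tx}(D\varphi_t(x)v)$;
\item[(F3)] $\xi_y^{-1}\circ\xi_x$ is affine for $y\in W(x)\cap\Omega$.
\end{itemize}
(The cited results are applied to one ergodic time map of the reversed flow. The normalization and (F1) determine $\xi_x$, which gives (F2) for all $t$.)
\begin{quote}
{\bf (H SRB)}: a Borel set is $\mu$-null if and only if, for $\mu$-almost every $x$, it meets $W(x)$ in a set of zero length.
\end{quote}
This holds for every Sinai--Ruelle--Bowen (SRB) measure with one positive exponent \cite{ly}.

Let $B$ be the set of points $y$ whose time averages converge to $\mu$ and whose forward orbit is Lyapunov regular with maximal exponent $\lambda$. Regularity means \cite{bp} that there are a basis $(v_a)$ with dual basis $(v_a^*)$, and exponents $\chi_a$, such that
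\begin{equation}
|D\varphi_t(y)v_a|=e^{\chi_at+o(t)},\qquad|D\varphi_t(y)^{-\top}v_a^*|=e^{-\chi_at+o(t)}.
\label{eq:regular}
\end{equation}
For a hyperbolic SRB measure, $B$ has positive Lebesgue measure \cite{ruelle,pughshub}.

For matrices $A_0,\dots,A_{n-1}$ write $A(j,i)=A_{j-1}\cdots A_i$. We call the sequence \emph{$M$-tame} if $\|A(j,i)\|\le Me^{\lambda(j-i)}$ for $0\le i\le j\le n$.

\begin{lemma}\label{lem:tame}
Let $(A_j)$ be $M$-tame.
\begin{itemize}
\item[(a)] If $\|\tilde A_j-A_j\|\le\tau\le1/(nM)$, then $\|\tilde A(j,i)-A(j,i)\|\le2nM^2\tau e^{\lambda(j-i)}$.
\item[(b)] Let $\delta_0=\hat\delta_0=0$ and $\hat\delta_{j+1}=A_j\hat\delta_j+\zeta_j$. Assume that $|\zeta_j|\le C_0a_j$ and
\[
|\delta_{j+1}-A_j\delta_j-\zeta_j|\le C_0(|\delta_j|^2+a_j^2).
\]
Put $\eta_j=\sum_{i<j}e^{\lambda(j-i)}a_i$. Then $|\hat\delta_j|\le C_0M\eta_j$. If $\eta_j\le c/M^2$, then also $|\delta_j-\hat\delta_j|\le CM^3\eta_j^2$. The constants depend only on $C_0$ and $\lambda$.
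\end{itemize}
\end{lemma}
\noindent{\bf Proof:}
For (a), expanding the product gives the bound $M((1+M\tau)^n-1)e^{\lambda(j-i)}$. In (b) the bound on $\hat\delta_j$ is immediate. Note that $\eta_i$ and $a_i$ are at most $e^{-\lambda(j-i)}\eta_j$ for $i<j$. If $|\delta_i|\le2C_0M\eta_i$ for all $i<j$, then
\[
|\delta_j-\hat\delta_j|\le C\sum_{i<j}Me^{\lambda(j-i)}M^2e^{-2\lambda(j-i)}\eta_j^2\le CM^3\eta_j^2 .
\]
For small $c$ this is at most $C_0M\eta_j$, which closes the induction. \qed

\subsection{Step 1: correct statistics before the critical horizon}

\begin{theorem}\label{thm:good}
Let $r\in\R$ and $K>0$ satisfy $K(2\lambda-r)<2$. Let $h\to0$ and $T\to\infty$ with $T\le K\ln(1/\eps)$. Let $m$ be an absolutely continuous probability law with $m(B)=1$. Then there are $c>0$ and random pairs $(u_0,y)$, with both marginals equal to $m$, such that with probability tending to one every minimizer $U$ starting at $u_0$ satisfies
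\begin{equation}
\sup_{0\le t\le T}|U(t)-\varphi_t(y)|\le e^{-cT}.
\label{eq:shadow}
\end{equation}
In particular $\nu_U\to\mu$ and $\lambda_U\to\lambda$ in probability.
\end{theorem}
\noindent{\bf Proof:}
Write $a\lesssim b$ for $a\le e^{o(T)}b$. By assumption $h$, $\eps$,
\[
\gamma=\eps^2e^{(2\lambda-r)^+T}\qquad\text{and}\qquad\tau=\eps+\gamma
\]
are exponentially small in $T$. We shall construct a minimizer near each typical orbit and show that this correspondence nearly preserves volume.

\smallskip\noindent\emph{1. Typical orbits.}
On the Euclidean space of paths $z=(z_0,\dots,z_T)$ define
\[
\Dcal(z)=(z_{j+1}-\varphi_1(z_j))_{j<T}.
\]
For $y\in B$ let $\mathbf y=(\varphi_jy)_j$ and $\Pi_a(j,i)=D\varphi_j(y)v_a\,(D\varphi_i(y)^{-\top}v_a^*)^\top$. By \eqref{eq:regular}, $\|\Pi_a(j,i)\|\lesssim e^{\chi_a(j-i)}$ for $0\le i,j\le T$. Summing over $a$ shows that $(D\varphi_1(\varphi_jy))_j$ is $e^{o(T)}$-tame. Moreover
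\[
\zeta\mapsto\Big(\sum_{\chi_a\le0}\sum_{i<j}\Pi_a(j,i+1)\zeta_i-\sum_{\chi_a>0}\sum_{i\ge j}\Pi_a(j,i+1)\zeta_i\Big)_j
\]
is a right inverse of $\Dcal'(\mathbf y)$ with norm $\lesssim1$.

By the theorems of Egorov and Lusin, there is a compact $Y\subset B$, with $m(Y)$ as close to $1$ as we wish, on which these bounds are uniform and the density of $m$ is continuous.

If $r\le0$, then \eqref{eq:apriori} gives $\|R_j\|\lesssim\eps e^{|r|T/2}$. For $u_0\in Y$, lemma~\ref{lem:tame}(b) yields $|U(t)-\varphi_tu_0|\lesssim\sqrt\gamma$, so \eqref{eq:shadow} holds with $y=u_0$. Assume from now on that $r>0$.

Let $\Ocal$ be the open $\sqrt\tau$-neighborhood of $\{\mathbf y:y\in Y\}$. For $z\in\Ocal$, any sequence $D\varphi_1(z_j)+O(\eps)$ is $e^{o(T)}$-tame by lemma~\ref{lem:tame}(a). Also $\Dcal'(z)$ is onto, and its pseudo-inverse $J(z)$ satisfies $\|J\|,\|J'\|\lesssim1$.

\smallskip\noindent\emph{2. The optimality system.}
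For $\pi\in\R^d$ with $|\pi|\le\eps$, consider the equation $2w+\ell_w+f_w^\top\pi=0$. By \eqref{eq:l} and the contraction principle, it has a smooth solution $\mathsf w(z,\pi)$ with $\mathsf w,\mathsf w_z=O(\eps)$ and $\mathsf w_\pi=O(1)$. Put
\[
\mathsf f(z,\pi)=f(z,\mathsf w),\qquad\mathsf b(z,\pi)=\ell_z(z,\mathsf w)+f_z(z,\mathsf w)^\top\pi .
\]
Lemma~\ref{lem:control} gives
\begin{align*}
&\mathsf f=\varphi_1+O(\eps),&&\mathsf f_z=D\varphi_1+O(\eps),&&\mathsf f_\pi=O(1),\\
&\mathsf b(z,0)=O(\eps^2),&&\mathsf b_z=O(\eps^2+|\pi|),&&\mathsf b_\pi=D\varphi_1^\top+O(\eps).
\end{align*}
For $z\in\Ocal$ define the costates by $\pi_{T-1}=0$ and $\pi_{j-1}=\beta\,\mathsf b(z_j,\pi_j)$. Backward induction and tameness give
\[
|\pi_i|\lesssim\eps^2e^{(\lambda-r)^+(T-i)}\le\eps\sqrt\gamma ,
\]
so the recursion stays in $|\pi|<\eps$. The costate $\pi_i$ depends only on the $z_j$ with $j>i$, and
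\[
\|\partial\pi_i/\partial z_j\|\lesssim e^{(\lambda-r)(j-i)}\,\eps^2e^{(\lambda-r)^+(T-j)}\le\gamma\,e^{-\lambda(j-i)} .
\]
Define $\tilde\Dcal(z)=(z_{j+1}-\mathsf f(z_j,\pi_j(z)))_{j<T}$ and $\Ncal=\tilde\Dcal-\Dcal$. On $\Ocal$ we obtain
\begin{equation}
|\Ncal|\lesssim\tau,\qquad\|\partial\Ncal_i/\partial z_j\|\lesssim\tau\,e^{-\lambda(j-i)}\,\mathbf 1_{j\ge i}.
\label{eq:N}
\end{equation}

\smallskip\noindent\emph{3. Each zero of $\tilde\Dcal$ in $\Ocal$ gives the unique minimizer starting at $z_0$.}
Let $z$ be such a zero and $w_j=\mathsf w(z_j,\pi_j)$. Let $(z',w')$ be a minimizer with $z_0'=z_0$. Both controls are $O(\eps)$. Put $\omega_j=w_j'-w_j$, $a_j=\|\omega_j\|$ and $\delta_j=z_j'-z_j$. Lemma~\ref{lem:tame}(b) applies with $A_j=f_z(z_j,w_j)$, $\zeta_j=f_w(z_j,w_j)\omega_j$ and $M=e^{o(T)}$.

The first variation of the loss telescopes:
\[
\sum_j\beta^j\big(2\langle w_j,\omega_j\rangle+\ell_w\omega_j+\ell_z\hat\delta_j\big)=-\beta^{T-1}\pi_{T-1}\cdot\hat\delta_T=0 .
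\]
Hence $L(z',w')-L(z,w)=\sum_j\beta^j(a_j^2+\rho_j)$, where
\[
\rho_j=\ell(z_j',w_j')-\ell(z_j,w_j)-\ell_z\hat\delta_j-\ell_w\omega_j .
\]
If $\eta_j\le c/M^2$, use $|\rho_j|\le C\eps^2|\delta_j-\hat\delta_j|+C(\eps|\delta_j|+ha_j)^2$. If $\eta_j>c/M^2$, use $|\rho_j|\le C\eps^2(1+M\eta_j)$. Both bounds follow from \eqref{eq:l}, and in both cases
\[
|\rho_j|\lesssim\eps^2\eta_j^2+h^2a_j^2 .
\]
By Cauchy--Schwarz, $\eps^2\sum_j\beta^j\eta_j^2\le T^2\gamma\sum_j\beta^ja_j^2$. Therefore
\[
0\ge L(z',w')-L(z,w)\ge(1-o(1))\sum_j\beta^ja_j^2,
\]
and $w'=w$.

\smallskip\noindent\emph{4. From orbits to minimizers.}
For $z$ within $\sqrt\tau/2$ of some $\mathbf y$ with $y\in Y$, consider the equation
\[
\zeta=-\Ncal(z+J(z)\zeta)-\big[\Dcal(z+J(z)\zeta)-\Dcal(z)-\Dcal'(z)J(z)\zeta\big].
\]
The bracket is a quadratic Taylor remainder. By \eqref{eq:N}, the right side is a contraction of the ball $|\zeta|\le\tau^{2/3}$, and the solution satisfies $|\zeta|,\|\zeta'\|\lesssim\tau$. The point $\Theta(z)=z+J(z)\zeta(z)$ satisfies $\tilde\Dcal(\Theta(z))=\Dcal(z)$. So $\Theta(\mathbf y)$ gives the unique minimizer starting at $x(y):=\Theta(\mathbf y)_0$, and this minimizer is within distance $\lesssim\tau$ of $\varphi_t(y)$ on $[0,T]$.

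On $\{\mathbf y:y\in Y\}$ the map $\Theta-\mathrm{id}$ has Lipschitz constant $\lesssim\sqrt\tau$. Indeed, use its derivative for pairs closer than $\sqrt\tau/2$, and its size for the other pairs. So $\Theta$ is injective there and changes $d$-dimensional Hausdorff measure by a factor $1+o(1)$. By the uniqueness in part 3, the map $y\mapsto x(y)$ is injective too.

\smallskip\noindent\emph{5. Volume.}
Let $\partial_+$ be the derivative with respect to $(z_1,\dots,z_T)$. The matrix $\partial_+\Dcal$ has determinant $1$. The $(j,k)$ block of its inverse is $\lesssim e^{\lambda(j-k)}$. By \eqref{eq:N}, the $(i,k)$ block of $\partial_+\Ncal\,(\partial_+\Dcal)^{-1}$ is $\lesssim\tau e^{\lambda(i-k)}$. After conjugation by $\operatorname{diag}(e^{-\lambda i})$, all its entries are $\lesssim\tau$. Its size is $dT$, so $\det\partial_+\tilde\Dcal=1+o(1)$.

On the manifold $\{\tilde\Dcal=0\}$, the projection $z\mapsto z_0$ has Jacobian
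\[
|\det\partial_+\tilde\Dcal|\big/\sqrt{\det(\tilde\Dcal'\tilde\Dcal'^{\top})} ,
\]
and likewise for $\Dcal$. The matrices $\tilde\Dcal'(\Theta(\mathbf y))$ and $\Dcal'(\mathbf y)$ differ by $\lesssim\tau$, and their singular values are $\gtrsim1$. So the two Jacobians have ratio $1+o(1)$. The area formula now gives
\[
\Leb(x(A))=(1+o(1))\Leb(A),
\]
uniformly over Borel sets $A\subset Y$.

Since $Y$ is compact and $x(y)\to y$ uniformly, $\Leb(x(Y)\setminus Y)\to0$. Hence also $\Leb(Y\setminus x(Y))\to0$. The density of $m$ is continuous on $Y$, so $x_*(m|_Y)\to m|_Y$ in total variation. Thus there is a coupling of $m$ with itself in which $u_0=x(y)$ with probability at least $m(Y)-o(1)$. Letting $m(Y)\to1$ slowly proves \eqref{eq:shadow}.

Finally, \eqref{eq:shadow} implies $\nu_U\to\mu$. With lemma~\ref{lem:tame}(a) it also implies $\lambda_U\to\lambda$. \qed

\begin{remark}\label{rem:marching}
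Parts 1, 4 and 5 apply, for every $K$, to any scheme $z_{j+1}=\mathsf f(z_j)$ with $\mathsf f=\varphi_1+O(\eps)$ in $C^1$. The networks with $w_j=0$ are an example. So the class always contains networks with the right statistics on these horizons, and the failure proved below is caused by the loss.
\end{remark}

\subsection{Step 2: steering a trajectory along an unstable curve}

We now show that a trajectory with the right statistics can be moved along a whole unstable arc by an exponentially small change at time $0$. In the next lemma all objects depend on $n$, which tends to infinity along a sequence.

\begin{lemma}\label{lem:steer}
Let $z_{j+1}=f_j(z_j)$ and $A_j=Df_j(z_j)$ for $j<n$. Assume that
\[
\max_j\|f_j-\varphi_1\|_{C^2}\to0,\qquad\frac1n\sum_{j<n}\int_0^1\delta_{\varphi_tz_j}\,dt\to\mu .
\]
After passing to a subsequence, the following holds.
\begin{itemize}
\item[(a)] The measures $\frac1n\sum_j\delta_{z_j}$ converge to a $\varphi_1$-invariant probability $\mu'$, which agrees with $\mu$ on flow-invariant sets. The sequence $(A_j)$ is $e^{o(n)}$-tame.
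\item[(b)] Assume also that $\|A(n,0)\|\ge e^{\lambda n-o(n)}$. Fix $0<\vartheta<\vartheta'<1$ and $0<3\sigma<\lambda-\lambda'$. Then there are $C,s_0>0$ and $Z\subset\Omega$ with $\mu'(Z)>0$, with the following property. For each $x\in Z$ there are a unit vector $v\in E_x$ and, along a subsequence, times $k\in[\vartheta n,\vartheta'n]$ and vectors $v_j=A(j,0)v_0$, such that the orbit $z_j(s)$ of $z_0+sv_0$ under the maps $f_j$ satisfies
\begin{equation}
|v_j|\le Ce^{-(\lambda-\sigma)(k-j)},\qquad|z_j(s)-z_j-sv_j|\le Ce^{-(2\lambda-3\sigma)(k-j)}
\label{eq:steer}
\end{equation}
for $j\le k$ and $|s|\le s_0$. Moreover $z_k(s)\to\xi_x(sv)$ uniformly for $|s|\le s_0$.
\end{itemize}
\end{lemma}
\noindent{\bf Proof:}
(a) The measures are tight. A limit $\mu'$ is $\varphi_1$-invariant and satisfies $\int_0^1(\varphi_t)_*\mu'\,dt=\mu$, which proves the first claim.

Given $\alpha>0$, choose an integer $N$ with $\int|N^{-1}\ln\|D\varphi_N\|-\lambda|\,d\mu'<\alpha$. Extend the orbit beyond $n$ by $\varphi_1$, and put $a_j=N^{-1}\ln\|A(j+N,j)\|$. Then $\sum_{j<n}|a_j-\lambda|\le\alpha n$ for large $n$. Averaging over the $N$ ways of cutting a product into blocks of length $N$ gives
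\begin{equation}
\ln\|A(j,i)\|\le\sum_{l=i}^{j-1}a_l+CN .
\label{eq:blocks}
\end{equation}
Since $\alpha$ is arbitrary, the sequence is $e^{o(n)}$-tame.

(b) Take $\alpha=\sigma(\vartheta'-\vartheta)/8$. Let $\hat v$ be a unit vector most expanded by $A(n,0)$. Put $\Lambda_j=|A(j,0)\hat v|$ and $b_j=N^{-1}\ln(\Lambda_{j+N}/\Lambda_j)$. Then $b_j\le a_j$ and
\[
\sum_{l=i}^{k-1}b_l=\ln(\Lambda_k/\Lambda_i)+O(N).
\]
In particular $\sum_{j<n}(a_j-b_j)\le\alpha n+o(n)$. So the numbers $c_j=|a_j-\lambda|+|b_j-\lambda|$ have sum at most $4\alpha n$.

Call $k\le n$ good if $\sum_{l=i}^{k-1}c_l\le\sigma(k-i)$ for all $i<k$. Going from right to left, one covers the other times by disjoint intervals on which this inequality fails. So there are at most $4\alpha n/\sigma$ of them, and a positive fraction of $[\vartheta n,\vartheta'n]$ is good. For good $k$ and $i\le j\le k$, with a constant $M$, we have by \eqref{eq:blocks}
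\[
\Lambda_i/\Lambda_k\le Me^{-(\lambda-\sigma)(k-i)},\qquad\|A(j,i)\|\le Me^{\lambda(j-i)+\sigma(k-i)} .
\]

Take $v_0=\hat v/\Lambda_k$, so that $|v_k|=1$. If $|z_i(s)-z_i|\le2M|s|e^{-(\lambda-\sigma)(k-i)}$ for all $i<j$, Taylor's formula gives
\begin{align*}
|z_j(s)-z_j-sv_j|&\le CM^3s^2\sum_{i<j}e^{\lambda(j-i)+\sigma(k-i)}e^{-2(\lambda-\sigma)(k-i)}\\
&\le CM^3s^2e^{-(2\lambda-3\sigma)(k-j)} .
\end{align*}
For small $s_0$ this closes the induction and proves \eqref{eq:steer}.

Sum $\frac1n\delta_{z_k}$ over the good $k\in[\vartheta n,\vartheta'n]$. A subsequential limit of these measures is nonzero and at most $\mu'$. Let $Z$ be the intersection of its support with $\Omega$. Then $\mu'(Z)>0$, and for $x\in Z$ we can choose good times with $(z_k,v_k)\to(x,v)$.

Let $s_n\to s$ in $[-s_0,s_0]$, and let $y$ be a limit point of $z_k(s_n)$. Passing to the limit in \eqref{eq:steer} gives, for all $j\ge0$,
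\[
|D\varphi_{-j}(x)v|\le Ce^{-(\lambda-\sigma)j},\qquad|\varphi_{-j}y-\varphi_{-j}x-sD\varphi_{-j}(x)v|\le Ce^{-(2\lambda-3\sigma)j}.
\]
Since $\lambda-\sigma>\lambda'$, we get $v\in E_x$ and $y=\xi_x(s'v)$ for some $s'$. By (F1), the second estimate also holds with $s'$ in place of $s$. But $|D\varphi_{-j}(x)v|=e^{-\lambda j+o(j)}$ and $2\lambda-3\sigma>\lambda$. Hence $s'=s$, which proves the uniform convergence. \qed

\subsection{Step 3: wrong statistics after the critical horizon}

For $0<r<2\lambda$, $x\in\Omega$ and $v\in E_x$, define
\begin{equation}
G_r(x,v)=\int_{-\infty}^{\infty}e^{-rt}\big[q(\varphi_t\xi_x(v))+q(\varphi_t\xi_x(-v))-2q(\varphi_tx)\big]dt .
\label{eq:G}
\end{equation}
The integral converges at $+\infty$ because $r>0$. It converges at $-\infty$ by (F1), because $r<2\lambda$. Let $\Rcal$ be the set of rates $r\in(0,2\lambda)$ for which $G_r(x,\cdot)\equiv0$ for $\mu$-almost every $x$.

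\begin{theorem}\label{thm:bad}
Assume (H SRB).
\begin{itemize}
\item[(a)] Let $r\in(0,2\lambda)\setminus\Rcal$ and $K(2\lambda-r)>2$. There are $\delta,h_0>0$ such that for all $h\le h_0$, all $T\ge K\ln(1/\eps)$ and all $u_0\in\R^d$, every minimizer satisfies
\[
\dist(\nu_U,\mu)+|\lambda_U-\lambda|\ge\delta .
\]
\item[(b)] The set $\Rcal$ has no accumulation point in $(0,2\lambda)$, unless $q$ is constant on $W(x)$ for $\mu$-almost every $x$.
\end{itemize}
\end{theorem}
\noindent{\bf Proof:}
Suppose that (a) fails. Then there is a sequence of minimizers with $h\to0$, $\nu_U\to\mu$ and $\lambda_U\to\lambda$. They have the form \eqref{eq:control} with $\|w_j\|\le C\eps$. We show that $r\in\Rcal$.

\smallskip\noindent\emph{1. Reduction to a logarithmic horizon.}
Cut $[0,T]$ at integer times into blocks of lengths between $n_0=\lceil K\ln(1/\eps)\rceil$ and $2n_0$. Let $\psi$ be bounded and Lipschitz, and put $\psi_N=N^{-1}\int_0^N\psi\circ\varphi_t\,dt$. On each block the means of $\psi(U)$ and $\psi_N(U)$ differ by $o(1)$. So the deviation of the block mean of $\psi(U)$ from $\mu(\psi)$, averaged over the blocks, is at most $\nu_U(|\psi_N-\mu(\psi)|)+o(1)$. By the ergodic theorem, the limit of this bound is small for large $N$.

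Apply this to a countable family of functions $\psi$ that determines weak convergence. We find blocks that cover a fraction $1-o(1)$ of $[0,T]$ and whose empirical measures converge to $\mu$ uniformly. The empirical exponents of all blocks are bounded, and norms are submultiplicative. So one of these blocks has empirical exponent at least $\lambda-o(1)$.

The restriction of a minimizer to $[j,T]$ is a minimizer. We may thus shift time and assume that this block is $[0,n]$. Now $\eps$ is exponentially small in $n$, and $\eps^{-2}\le e^{2n/K}$.

Put $f_j=f(\cdot,w_j)$. Lemma~\ref{lem:steer}(a) applies. The propagator of $\Phi_U$ over window $j$ is $A_j+O(\eps)$, so lemma~\ref{lem:tame}(a) gives
\begin{equation}
\|A(n,0)\|\ge e^{\lambda n-o(n)} .
\label{eq:growth}
\end{equation}
The assumption on $\lambda_U$ will not be used again.

\smallskip\noindent\emph{2. Minimality implies $G_r\ge0$.}
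Apply lemma~\ref{lem:steer}(b) with $\vartheta$ close to $1$ and $\sigma$ small, so that
\[
K\vartheta(2\lambda-3\sigma-r)>2 .
\]
Fix $x\in Z$ and $|s|\le s_0$. Build two competitors as follows. Start at $z_0\pm sv_0$ and keep all the controls $w_j$. Then subtract $\pm(1-t)^+sv_0$ to restore the initial condition.

The loss on the first window is a function of $sv_0$ with bounded second derivatives. Add the two inequalities that express minimality. With $\ell_j=\ell(\cdot,w_j)$ we get
\[
0\le C|v_0|^2+\sum_{j=1}^{T-1}\beta^j\big[\ell_j(z_j(s))+\ell_j(z_j(-s))-2\ell_j(z_j)\big].
\]
Divide by $\eps^2\beta^k$. The first term is at most $Ce^{2n/K-(2\lambda-2\sigma-r)k}$, which tends to $0$. By \eqref{eq:l} and \eqref{eq:steer}, the term of index $j$ is bounded by
\[
Ce^{-(2\lambda-3\sigma-r)(k-j)}\quad\text{if }j\le k,\qquad Ce^{-r(j-k)}\quad\text{if }j>k .
\]
For fixed $i\in\mathbb Z$ we have $z_{k+i}(s)\to\varphi_i\xi_x(sv)$, and both $k$ and $T-k$ tend to infinity. Dominated convergence and \eqref{eq:f} give $G_r(x,sv)\ge0$.

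By (F2),
\begin{equation}
G_r(\varphi_tx,D\varphi_t(x)v)=e^{rt}G_r(x,v).
\label{eq:scaling}
\end{equation}
For $\mu'$-almost every $x\in Z$, the points $\varphi_{-j}x$ return to $Z$ infinitely often, while $D\varphi_{-j}$ contracts $E_x$. So $G_r(x,\cdot)\ge0$ on all of $E_x$. By \eqref{eq:scaling} this property is flow-invariant. It has positive $\mu'$-measure, hence positive $\mu$-measure. By ergodicity it holds $\mu$-almost everywhere.

\smallskip\noindent\emph{3. $G_r\ge0$ implies $G_r=0$.}
Consider the continuous function on $E_x$
\[
V_x(v)=\int_{-\infty}^\infty e^{-rt}\big[q(\varphi_t\xi_x(v))-q(\varphi_tx)-\mathbf 1_{t<0}\,D(q\circ\varphi_t)(x)v\big]dt .
\]
If $y=\xi_x(a)\in\Omega$, then by (F3)
\begin{equation}
V_x(a+b)+V_x(a-b)-2V_x(a)=G_r(y,\xi_x'(a)b).
\label{eq:second}
\end{equation}
By (H SRB), for almost every $x$ this is nonnegative for Lebesgue-almost every $a$ and all $b$. By continuity it is nonnegative for all $a$. So $V_x$ is convex, and it therefore has a second-order expansion at almost every $a$.

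Using \eqref{eq:second} and the other direction of (H SRB), we find that $G_r(y,v)=O(|v|^2)$ as $v\to0$, for $\mu$-almost every $y$. Let $e_y$ be a unit vector in $E_y$. For fixed $s$, \eqref{eq:scaling} gives
\[
G_r(\varphi_ty,se_{\varphi_ty})=e^{rt}\,G_r\Big(y,\frac{se_y}{|D\varphi_t(y)e_y|}\Big)\le e^{(r-2\lambda)t+o(t)}\to0 .
\]
The left side is nonnegative, and its law under $\mu$ does not depend on $t$. So it vanishes almost everywhere. Taking rational $s$ and using continuity, we get $r\in\Rcal$. This proves (a).

\smallskip\noindent\emph{4. Proof of (b).}
The function $r\mapsto G_r(x,v)$ is a two-sided Laplace transform, holomorphic for $0<\operatorname{Re}r<2\lambda$. If $\Rcal$ has an accumulation point in $(0,2\lambda)$, this transform vanishes identically for almost every $x$ and all $v$. Then the bracket in \eqref{eq:G} vanishes, in particular at $t=0$. As in part 3, all second differences of $q\circ\xi_x$ vanish for almost every $x$. So this bounded function is affine, hence constant. \qed

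\section{Example: the Lorenz system}\label{sec:lorenz}

Consider the system
\begin{equation}
x'=10(y-x),\qquad y'=x(28-z)-y,\qquad z'=xy-\tfrac83z,
\label{eq:lorenz}
\end{equation}
with the field cut off smoothly outside a large ball. We use three properties, whose sources are given in appendix~\ref{app:lorenz}.
\begin{itemize}
\item[(L1)] There is an attractor $\Lambda$ with a dominated splitting $E^s\oplus E^{cu}$, where the plane $E^{cu}$ contains $F$. It carries an ergodic measure $\mu$ that satisfies (H SRB) and has exponents $0$ and $\lambda>0$ on $E^{cu}$. Time averages converge to $\mu$ for Lebesgue-almost every point in the basin of $\Lambda$.
\item[(L2)] For $\mu$-almost every $x$, every subarc of $W(x)$ crosses transversally the stable surface $W^s(0)$ of the origin.
\item[(L3)] The origin is hyperbolic, and its only unstable eigenvalue $\lambda_0$ satisfies $\lambda_0\ge\lambda$.
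\end{itemize}

\begin{theorem}\label{thm:lorenz}
For the Lorenz system, let $r\in\R$ and $K>0$.
\begin{itemize}
\item[(a)] If $K(2\lambda-r)<2$, the conclusion of theorem~\ref{thm:good} holds for every absolutely continuous law $m$ on the basin of $\Lambda$.
\item[(b)] If $K(2\lambda-r)>2$, then for almost every $u_0$ in the basin there are $\delta,h_0>0$ such that
\[
\dist(\nu_U,\mu)\ge\delta
\]
for all $h\le h_0$, all $T\ge K\ln(1/\eps)$ and every minimizer $U$. If $r>0$, this holds for every $u_0\in\R^3$, with constants independent of $u_0$.
\end{itemize}
\end{theorem}
\noindent{\bf Proof:}
We shall use twice that an invariant probability bounded by a multiple of $\mu$ equals $\mu$, by ergodicity.

\smallskip\noindent\emph{1. The right measure implies the right exponent.}
Take an orbit as in lemma~\ref{lem:steer}, with $\|f_j-\varphi_1\|_{C^2}\le e^{-cn}$. We claim that \eqref{eq:growth} holds.

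We have $F(z_{j+1})=A_jF(z_j)+O(e^{-cn})$. If some $|F(z_j)|$ were exponentially small in $n$, then $F$ would be $o(1)$ during a positive fraction of the time. This is impossible, because $\mu\{F=0\}=0$. So $\min_j|F(z_j)|\ge e^{-o(n)}$. Hence there are matrices $\tilde A_j$, exponentially close to $A_j$, with $\tilde A_jF(z_j)=F(z_{j+1})$.

Every initial segment of length proportional to $n$ has empirical measure tending to $\mu$. So there are times $j_0=o(n)$ such that $z_{j_0}$ tends to a point of $\Lambda$ where $F\ne0$. After $j_0$ the orbit stays within $o(1)$ of the attractor. Choose a plane that contains $F(z_{j_0})$ and is within $o(1)$ of $E^{cu}$. By domination, its images under the $\tilde A_j$ stay within $o(1)$ of $E^{cu}$. Its area is therefore multiplied by
\[
\exp\Big(n\int\ln\big|\det D\varphi_1|_{E^{cu}}\big|\,d\mu'+o(n)\Big)=e^{\lambda n+o(n)} .
\]
The vector $F(z_{j_0})$ in this plane grows by a bounded factor, so $\|\tilde A(n,j_0)\|\ge e^{\lambda n-o(n)}$. Lemmas \ref{lem:steer}(a) and \ref{lem:tame}(a) give \eqref{eq:growth}.

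Now take an exact orbit in the basin whose time averages converge to $\mu$. The same reasoning gives an invariant flag formed by the line of $F$, a plane and $\R^3$. Length, area and volume have the exact growth rates $0$, $\lambda$ and $-41/3$. By Lyapunov's criterion for triangular systems \cite{bp}, the orbit is regular, with maximal exponent $\lambda$. So $B$ has full measure in the basin, and (a) follows from theorem~\ref{thm:good}.

\smallskip\noindent\emph{2. Positive rates.}
By part 1, the proof of theorem~\ref{thm:bad}(a) needs only the assumption $\nu_U\to\mu$. It remains to show that $\Rcal$ is empty.

Suppose $r\in\Rcal$. By \eqref{eq:second}, (H SRB) and continuity, $V_x$ is affine for almost every $x$. By (L2), choose such an $x$ and a parameter $a$ at which $\xi_x$ crosses $W^s(0)$ transversally. Identify $E_x$ with $\R$. For small $b>0$, let $u^0$ and $u^\pm$ be the orbits of $\xi_x(a)$ and $\xi_x(a\pm b)$. Let $g^0,g^\pm$ be the values of $g$ along them, and put $t_b=\ln(1/b)/\lambda_0$. The second difference of $V_x$ at $a$ is the integral of $e^{-rt}$ times
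\begin{equation}
|g^+-g^0|^2+|g^--g^0|^2+2g^0\cdot(g^++g^--2g^0).
\label{eq:split}
\end{equation}
By (F1), negative times contribute $O(b^2)=O(e^{-2\lambda_0t_b})$.

The orbit $u^0$ converges exponentially to the origin, where $g$ vanishes. So for $t\ge0$ we have $|g^0|\le Ce^{-ct}$, and the linearized flow along $u^0$ is $C$-tame with $\lambda_0$ in place of $\lambda$. Lemma~\ref{lem:tame}(b) gives
\[
u^\pm(t)=u^0(t)\pm b\,D\varphi_t\,\xi_x'(a)+O(e^{2\lambda_0(t-t_b)}),\qquad0\le t\le t_b-C .
\]
Hence the last term of \eqref{eq:split} is bounded by $Ce^{-ct}\min(1,e^{2\lambda_0(t-t_b)})$. By (L3), we may decrease $c$ so that $r+c<2\lambda_0$. This term then contributes $O(e^{-(r+c)t_b})$.

By transversality, $|D\varphi_t\,\xi_x'(a)|$ is of exact order $e^{\lambda_0t}$. So, along a sequence $b\to0$, the orbits $u^+(t_b+\cdot)$ converge to a nonconstant orbit that tends to $0$ as $t\to-\infty$. Such an orbit is not a polynomial in $t$, so $g$ does not vanish identically on it. The first term of \eqref{eq:split} therefore contributes at least $c'e^{-rt_b}$ for some $c'>0$. The second term is nonnegative. The second difference is thus positive for small $b$, a contradiction.

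\smallskip\noindent\emph{3. Rates $r\le0$.}
Fix $u_0\in B$, and suppose that $\nu_U\to\mu$ along a sequence with $h\to0$ and $T\ge K\ln(1/\eps)$. We build a competitor that falls into the origin.

Apply lemma~\ref{lem:steer}(b) to the exact orbit of $u_0$, with $n=T$ and with parameters such that $K(2(\lambda-\sigma)\vartheta-r)>2$. Property (L2) is flow-invariant, so it holds at some $x\in Z$. A fixed forward image of the limit arc passes from one side of the local stable surface to the other. By the intermediate value theorem, there are points $y=u_0+sv_0$ with
\begin{align*}
|\varphi_jy-\varphi_ju_0|&\le Ce^{-(\lambda-\sigma)(k-j)}&&(j\le k),\\
|\varphi_jy|&\le Ce^{-c(j-k)}&&(j\ge k).
\end{align*}
Here $\vartheta T\le k\le\vartheta'T$. The choice of parameters gives $|y-u_0|^2\le\eps^2e^{|r|T-cT}$ for some $c>0$.

On window $j$ put $u=\varphi_{j+\cdot}(y)$, $I(s)=\int_0^sP^\perp u'\,dt$ and $\tilde U(j+s)=u(s)-I(s)+sI(1)$. This is a network that agrees with $u$ at both ends of the window. Componentwise,
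\[
I(s)=\langle P^\perp(e^{rt}\mathbf 1_{[0,s]}),P^\perp u'\rangle=o(\|P^\perp u'\|),
\]
uniformly in $s$, because $P^\perp\to0$ uniformly on compact subsets of $L^2$. So the loss on the window is $(1+o(1))\|P^\perp u'\|^2$. This equals $\eps^2(Q(\varphi_jy)+o(1))$, and it is also at most $C\eps^2|\varphi_jy|^2$. Add $(1-t)^+(u_0-y)$ to $\tilde U$ to restore the initial condition. Summing over the windows, we get
\begin{equation}
L(U)\le\eps^2T\big(\vartheta'\mu(q)+o(1)\big)\ \text{ if }r=0,\qquad L(U)\le\eps^2e^{|r|T-c'T}\ \text{ if }r<0,
\label{eq:upper}
\end{equation}
for some $c'>0$.

On the other hand, every network satisfies
\begin{equation}
\|R_j\|^2\ge\eps^2\Big(\int_j^{j+1}q(U(t))\,dt-o(1)\Big).
\label{eq:lower}
\end{equation}
This is trivial if $\|R_j\|^2\ge\eps^2\sup q$, and follows from lemma~\ref{lem:control} otherwise. Also $\mu(q)>0$, since otherwise almost every orbit would be a bounded polynomial, hence constant.

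For $r=0$, \eqref{eq:upper} and \eqref{eq:lower} give $\mu(q)\le\vartheta'\mu(q)$, a contradiction. For $r<0$, fix $\alpha\in(0,1)$ with $\alpha|r|<c'$. By \eqref{eq:upper}, $\|R_j\|=o(\eps)$ for $j\ge(1-\alpha)T$. Any limit of the empirical measures of this final segment is invariant and at most $\mu/\alpha$, so it equals $\mu$. By \eqref{eq:lower} it gives $q$ the mean zero, again a contradiction. \qed

\section{Discussion and conclusion}\label{sec:discussion}

For a chaotic system, the time sampling changes which trajectory the loss selects, and more training cannot undo this. For the Lorenz system, \eqref{eq:Tc} gives the following horizons, beyond which the statistics are wrong.
\begin{center}
\begin{tabular}{l|c|c|c|c}
rate $r$\ &\ $0$ (uniform)\ &\ $\lambda$ \cite{turinici2}\ &\ $4\lambda/3$ \cite{turinici1}\ &\ at least $2\lambda$\\\hline
$T_c/T_p$&$1$&$2$&$3$&$\infty$
\end{tabular}
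\end{center}
So, within the family \eqref{eq:loss}, a positive rate is necessary, as \cite{turinici1} anticipated. The rate required for all multiples of $T_p$ is $2\lambda$, numerically about $1.81$. It does not depend on the order $p$ of the network. Every larger rate works too, so an upper bound on $\lambda$ is enough to choose it.

The results have limits. The hidden layer is fixed, the loss is integrated exactly, and we study global minimizers without estimating the cost of finding them. Theorem~\ref{thm:good} covers horizons of order $\ln(1/\eps)$, while the negative results cover all longer horizons as well. We do not know which rates give the right statistics when $T\to\infty$ before $\eps\to0$. Trainable knots and partial differential equations also remain to be treated.

\appendix
\section{Appendix: properties of the Lorenz attractor}\label{app:lorenz}

Tucker \cite{tucker} proved that \eqref{eq:lorenz} has a singular-hyperbolic attractor of geometric Lorenz type. Property (L1) then follows from \cite[Theorems B and C, Corollaries 2 and 4]{appv} and \cite{ly}.

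Property (L2) is the basic feature of the geometric model. The return map of \cite{tucker} has an invariant, expanded cone field. It is smooth except on a trace of $W^s(0)$, which is transverse to the cones. An unstable arc projects along the flow to a curve tangent to the cones. The iterates of this curve grow in length until one of them crosses that trace.

For (L3), we have $\lambda_0=(\sqrt{1201}-11)/2$. Bounds of the form $\lambda\le\lambda_0$ are known (compare \cite{pogromsky}); here is a short proof. Multiply the first coordinate by $\sqrt{14/5}$. The largest eigenvalue of the symmetric part of the Jacobian is then at most
\[
\tfrac12\Big(\sqrt{81+\tfrac5{14}H}-11\Big),\qquad H=(56-z)^2+y^2 .
\]
The time derivatives of $z$ and of $y^2+z^2$ have zero mean under $\mu$. This gives $\mu(y^2+\frac83z^2)=\frac{224}3\mu(z)$, and in particular $\mu(z)\ge0$. Hence
\[
\mu(H)\le56^2-\big(112-\tfrac{224}3\big)\mu(z)\le56^2 .
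\]
The exponent $\lambda$ is at most the mean of the eigenvalue above, so Jensen's inequality gives $\lambda\le\lambda_0$.

\end{document}
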